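# The Order of Semismoothness of Metric Projections over Sparse Semidefinite Cones and Cubic Hyperbolic Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The metric projection over a symmetric cone is strongly semismooth, and Sun and Sun asked what remains true over hyperbolic cones. We study the hyperbolic cones of positive semidefinite matrices with a chordal sparsity pattern and find a sharp threshold. If the pattern is a forest, as for tridiagonal matrices, the projection is semismooth of order $1/3$ whatever the size of the matrices, and this order is exact once two edges meet. If cliques of a fixed size $\omega\ge 3$ are allowed, the worst order for $n\times n$ matrices is $2^{-\Theta(n)}$, and the exponential loss occurs even under strict complementarity. In contrast, for every chordal pattern the directional derivative approximates the projection with an error $O(\|h\|^{5/4})$. We also show that the order is arbitrarily small over cubic hyperbolic cones of growing dimension.

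## 1 Introduction

This paper concerns metric projections over hyperbolic cones that are not symmetric. Background on hyperbolic polynomials can be found in [9, 12], and on sparse semidefinite optimization in [16]. We begin by describing the cones.

Let $\mathbb V$ be a finite-dimensional real inner product space. A homogeneous polynomial $p$ on $\mathbb V$ is *hyperbolic* with respect to $e$ if $p(e)\neq0$ and $\lambda\mapsto p(x+\lambda e)$ has only real zeros for each $x\in\mathbb V$. Its *hyperbolic cone* is the closure of the component of $\{p\ne0\}$ containing $e$. This cone is convex [9].

Here is our main example. Let $G$ be a graph on $n$ vertices. Let $\mathbb S(G)$ be the space of real symmetric $n\times n$ matrices whose off-diagonal entries vanish outside the edges of $G$, with the trace inner product. Write $\pi_G$ for the orthogonal projection of symmetric matrices onto $\mathbb S(G)$. The *sparse semidefinite cone*
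$$\mathbb S_+(G):=\{s\in\mathbb S(G): s\succeq0\}$$
is the hyperbolic cone of the determinant on $\mathbb S(G)$. For algorithms that compute the projection over it, see [15].

The graph $G$ is *chordal* if its vertices can be ordered so that the later neighbors of each vertex form a clique. It then has at most $n$ maximal cliques. The chordal graphs whose cliques have at most two vertices are the forests. For a clique $C$, let $x_C$ be the corresponding principal submatrix of $x$.

**Theorem 1 ([1])** *Let $G$ be chordal. Every element of $\mathbb S_+(G)$ is a sum of positive semidefinite matrices supported on maximal cliques. Consequently, the dual cone in $\mathbb S(G)$ is*
$$\mathbb S_+(G)^*=\{x\in\mathbb S(G): x_C\succeq0\ \text{for every maximal clique } C\}.$$

For a closed convex cone $\mathcal K$, let $\gamma(\mathcal K)$ be the supremum of the $\gamma\in(0,1]$ for which the metric projection over $\mathcal K$ is $\gamma$-order semismooth at every point (see Definition 2). Under a nonsingularity assumption, $\gamma$-order semismoothness gives Newton's method the local order $1+\gamma$ [11].

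Sun and Sun [14] proved strong semismoothness, that is, order one, for all symmetric cones. Their Question 7 asks for the differential properties of the projection over hyperbolic cones. Bolte, Daniilidis and Lewis [4] showed that a Lipschitz semialgebraic map has some positive order at each point. Chen, Ma and Sun [7] constructed slices of the semidefinite cone whose order is exponentially small, and asked which slices behave well. Their slices are defined by equations that tie matrix entries together, and the associated hyperbolic polynomials have unbounded degree. This leaves open whether a good order is guaranteed when one only prescribes a chordal pattern of zeros, or when the degree is bounded.

We prove the following results.

- For every chordal $G$, the projection over $\mathbb S_+(G)$ has a first-order expansion with remainder $O(\|h\|^{5/4})$ (Theorem 6).
- For every forest $G$ in which two edges meet, $\gamma(\mathbb S_+(G))=1/3$. The cone of scaled diagonally dominant matrices of any size $n\ge3$ has the same order (Theorem 8).
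- For each fixed $\omega\ge3$, the least value of $\gamma(\mathbb S_+(G))$ over chordal graphs with $n$ vertices and cliques of size at most $\omega$ is $2^{-\Theta(n)}$ (Theorems 10 and 11).
- For every $k\ge1$, some cubic hyperbolic cone of dimension $O(k^2)$ has $\gamma(\mathcal K)\le2^{-k}$ (Theorem 13).

Section 2 collects the tools for bounding the order. Section 3 treats the directional derivative, and Section 4 establishes the threshold for chordal patterns. Cubic cones are considered in Section 5. We close with some questions in Section 6.

## 2 Building Blocks

### 2.1 Semismoothness

Let $\mathcal K\subseteq\mathbb V$ be a closed convex semialgebraic cone, with dual cone $\mathcal K^*$ and metric projection $\Pi$. By Moreau's decomposition, each $z\in\mathbb V$ can be written uniquely as
$$z=s-x,\qquad s\in\mathcal K,\quad x\in\mathcal K^*,\quad\langle s,x\rangle=0 .$$
Here $s=\Pi(z)$, and $x$ is the projection of $-z$ over $\mathcal K^*$. We call $(s,x)$ the *complementary pair* of $z$.

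Throughout, $\bar z$ is a fixed point with pair $(\bar s,\bar x)$. Both $\|s-\bar s\|$ and $\|x-\bar x\|$ are at most $\|z-\bar z\|$. The constants in $O(\cdot)$ may depend on $\mathcal K$ and $\bar z$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

**Definition 2** *Let $\partial\Pi$ be Clarke's generalized Jacobian [8], and let $\gamma>0$. The map $\Pi$ is $\gamma$-order semismooth at $\bar z$ if it is directionally differentiable there and*
$$\Pi(z)-\Pi(\bar z)-V(z-\bar z)=O(\|z-\bar z\|^{1+\gamma})\qquad\text{for } z\to\bar z,\ V\in\partial\Pi(z).\tag{1}$$
*It is semismooth at $\bar z$ if the same holds with $o(\|z-\bar z\|)$ on the right.*

We use four known facts.

(F1) Since $\Pi$ is Lipschitz and semialgebraic, it is semismooth everywhere [4].

(F2) To prove (1), it suffices to take $V=\Pi'(z)$ at the points of differentiability outside any given set of measure zero [14, Lemma 6].

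(F3) For all $z$ and $h$, some $V\in\partial\Pi(z)$ satisfies $Vh=\Pi'(z;h)$ [11, Lemma 2.2].

(F4) Each $V\in\partial\Pi(z)$ is symmetric with spectrum in $[0,1]$, because $\Pi$ is the nonexpansive gradient of a convex function.

### 2.2 Two Tests

The first lemma bounds the left side of (1) from above. Dots denote derivatives at $\theta=0$.

**Lemma 3** *Let $\Pi$ be differentiable at $z$, whose pair is $(s,x)$. Let $s(\theta)\in\mathcal K$ and $x(\theta)\in\mathcal K^*$ be differentiable curves through $s$ and $x$ with $\langle s(\theta),x(\theta)\rangle=\Gamma\theta^2+o(\theta^2)$. Then*
$$\|\Pi(z)-\Pi(\bar z)-\Pi'(z)(z-\bar z)\|\le\|s-\bar s-\dot s\|+\|x-\bar x-\dot x\|+\sqrt\Gamma .$$

**Proof.** Let $s_1\in\mathcal K$ and $x_1\in\mathcal K^*$, and let $(s_2,x_2)$ be the pair of $s_1-x_1$. Then
$$\|s_2-s_1\|^2=\langle s_2-s_1,x_2-x_1\rangle\le\langle s_1,x_1\rangle.$$
Applying this along the curves, with $P:=\Pi'(z)$, gives $\|\dot s-P(\dot s-\dot x)\|\le\sqrt\Gamma$. The vector to be estimated is
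$$(I-P)(s-\bar s-\dot s)+P(x-\bar x-\dot x)+\dot s-P(\dot s-\dot x),$$
so (F4) completes the proof. $\square$

The second lemma works in the opposite direction. Its part (ii) extends the test with one normal vector used in [7]. For $s\in\mathcal K$, put $L(s):=(\mathcal K^*\cap s^\perp)^\perp$.

**Lemma 4** *Let $\Pi$ be $\gamma$-order semismooth at $\bar z$. There is $c>0$ such that the following hold for every $z$ near $\bar z$, with pair $(s,x)$.*

*(i) Every differentiable curve of complementary pairs through $(s,x)$, defined for $\theta$ near $0$, satisfies*
$$|\langle\dot x,\bar s\rangle-\langle\dot s,\bar x\rangle|\le c\,\|\dot s-\dot x\|\,\|z-\bar z\|^{1+\gamma}.$$

*(ii) $\operatorname{dist}(s-\bar s,L(s))\le c\,\|z-\bar z\|^{1+\gamma}$.*

**Proof.** (i) We have $\Pi'(z;\dot s-\dot x)=\dot s$. By (F3) and (F4), a symmetric $V\in\partial\Pi(z)$ satisfies $V(\dot s-\dot x)=\dot s$. The inner product of $\dot s-\dot x$ with the left side of (1) is therefore
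$$\langle\dot s,x-\bar x\rangle-\langle\dot x,s-\bar s\rangle.$$
The nonnegative functions $\langle s(\theta),x\rangle$ and $\langle x(\theta),s\rangle$ vanish at $0$, so $\langle\dot s,x\rangle=\langle\dot x,s\rangle=0$. This gives (i).

(ii) Take $x'$ in the relative interior of $\mathcal K^*\cap s^\perp$, close to $x$. For $w\in L(s)^\perp$, apply (i) to the curve $(s,x'+\theta w)$ and let $x'\to x$. Since $\langle w,s\rangle=0$, we obtain $|\langle w,s-\bar s\rangle|\le c\|w\|\,\|z-\bar z\|^{1+\gamma}$. $\square$

### 2.3 A General Lower Bound

We next make the argument of [4] quantitative by a standard use of quantifier elimination. Consider a first-order formula over $\mathbb R$ with polynomials of degree at most $d\ge2$ and quantifier blocks of sizes $k_1,\dots,k_l$. By [3], it is equivalent to a quantifier-free formula whose polynomials have degree at most $d^{O(k_1)\cdots O(k_l)}$.

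**Proposition 5** *Suppose that the graph of $\Pi$ is a coordinate projection of a subset of $\mathbb R^N$ defined by equations of degree at most two. Then $\gamma(\mathcal K)\ge2^{-cN}$ for an absolute constant $c$.*

**Proof.** Fix $\bar z$. Let $S_0$ be the set of $(\rho,y,t)$ with $t>0$ such that, for some $z$ with $\|z-\bar z\|=\rho$,
$$y=\big\|\Pi(z)-\Pi(\bar z)-t^{-1}\big(\Pi(z+t(z-\bar z))-\Pi(z)\big)\big\| .$$
This set is described by one block of $O(N)$ quantifiers and polynomials of bounded degree. Passing to $S:=\{(\rho,y):(\rho,y,0)\in\operatorname{cl}S_0\}$ requires a bounded number of further quantifiers. Hence $S$ has a quantifier-free description of degree $D\le2^{cN}$.

For $\rho>0$, let $\varphi(\rho):=\max\{y:(\rho,y)\in S\}$. Then $\varphi(\|z-\bar z\|)$ bounds the norm of the left side of (1) when $V=\Pi'(z)$. By the mean value theorem and the upper semicontinuity of $\partial\Pi$ [8], $\varphi(\rho)$ equals that norm for some $z$ with $\|z-\bar z\|=\rho$ and some $V\in\partial\Pi(z)$. Thus $\varphi(\rho)=o(\rho)$ by (F1).

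Since $\varphi$ is semialgebraic, either it vanishes near $0$ or $\varphi(\rho)\asymp\rho^\alpha$ with $\alpha>1$. Its graph lies in the boundary of $S$. Hence a nonzero polynomial of degree at most $D$ vanishes at $(\rho,\varphi(\rho))$ for arbitrarily small $\rho$. In the second case, two of its monomials $\rho^iy^j$ must have the same weight $i+\alpha j$. So $\alpha$ is a fraction with denominator at most $D$, and $\alpha\ge1+1/D$. The conclusion follows from (F2). $\square$

## 3 Directional Derivatives over Chordal Patterns

Let $G$ be chordal and $\mathcal K=\mathbb S_+(G)$. For each maximal clique $C$, define three subspaces of $\mathbb R^C$:
$$R:=\operatorname{range}\bar x_C,\qquad N:=\ker\bar x_C,\qquad J:=\mathbb R^C\cap\operatorname{range}\bar s .$$
We write $y_{NJ}$, $y_{NN}$, and so on for the corresponding blocks of $y_C$. Conditions on these blocks are understood to hold for every $C$.

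Subtract from $\bar s$ a small multiple of the sum of the orthogonal projectors onto the spaces $J$, and apply Theorem 1. This shows that $\bar s=\sum_C\bar S_C$, where $\bar S_C\succeq0$ has range exactly $J$. In particular $J\subseteq N$, and $\langle\bar s,w\rangle$ depends only on the blocks $w_{JJ}$. With $\dagger$ denoting the pseudoinverse, put
$$\mathcal C:=\{y\in\mathbb S(G):y_{NN}\succeq0,\ y_{NJ}=0\},$$
$$\psi(y):=\min\{\langle\bar s,w\rangle: w\in\mathbb S(G),\ w_{JJ}\succeq(y_C\bar x_C^\dagger y_C)_{JJ}\}.$$

A multiple of $\|y\|^2I$ is feasible in this problem, and the objective bounds the blocks $w_{JJ}\succeq0$. So the minimum is attained at some $w=O(\|y\|^2)$. The function $\psi$ is finite, convex and homogeneous of degree two. It therefore has Lipschitz constant $O(\varepsilon)$ on a ball of radius $O(\varepsilon)$ about zero.

**Theorem 6** *Let $G$ be chordal. Let $y_0(h)$ minimize $\Phi_0(y):=\frac12\|y+h\|^2+\psi(y)$ over $\mathcal C$. Then $\Pi'(\bar z;h)=h+y_0(h)$ and*
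$$\Pi(\bar z+h)-\Pi(\bar z)-\Pi'(\bar z;h)=O(\|h\|^{5/4}).$$

**Proof.** Let $\varepsilon:=\|h\|$, let $(s,x)$ be the pair of $\bar z+h$, and put $y:=x-\bar x$. Then $s=\bar s+h+y$, and $y$ minimizes
$$\Phi(y):=\tfrac12\|y+h\|^2+\langle\bar s,y\rangle$$
over $\mathcal K^*-\bar x$. Let $Q$ be the orthogonal projector onto $\ker\bar s$, and put $x^\circ:=\pi_G(Q)$. Each $x^\circ_C$ is positive semidefinite with kernel $J$.

We first move $y$ into $\mathcal C$. We have
$$0\le\langle\bar s,y\rangle\le-\langle s-\bar s,x-\bar x\rangle\le\varepsilon^2,$$
so $y_{JJ}=O(\varepsilon^2)$. Since $y_{NN}\succeq0$ and $y=O(\varepsilon)$, it follows that $y_{NJ}=O(\varepsilon^{3/2})$. Project $y$ onto the subspace on which all the $NJ$ blocks vanish, and add $c\varepsilon^{3/2}x^\circ$ with a large constant $c$. This gives $y'\in\mathcal C$ with $y'-y=O(\varepsilon^{3/2})$.

The Schur complement inequality $y_{NN}\succeq y_{NR}\,x_{RR}^{-1}\,y_{RN}$ shows that $w=(1+O(\varepsilon))y$ is feasible in the definition of $\psi(y)$. Hence
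$$\Phi_0(y')\le\Phi(y)+O(\varepsilon^{5/2}).\tag{2}$$

Next we move $y_0:=y_0(h)=O(\varepsilon)$ into $\mathcal K^*-\bar x$. Let $w=O(\varepsilon^2)$ attain $\psi(y_0)$, and put
$$y'':=y_0+w+\varepsilon^{3/2}x^\circ+M\varepsilon^{5/2}I .$$
The Schur complement of the $RR$ block in $(\bar x+y'')_C$ is
$$(y_0)_{NN}+W+\varepsilon^{3/2}x^\circ_{NN}+M\varepsilon^{5/2}I+O(\varepsilon^{5/2}),$$
where $W=O(\varepsilon^2)$ and $W_{JJ}\succeq0$. For small $\varepsilon$, the constant in the last term does not depend on $M$. The matrix $x^\circ_{NN}$ is positive definite on $N\cap J^\perp$, so $W+\varepsilon^{3/2}x^\circ_{NN}\succeq-O(\varepsilon^{5/2})I$. Thus $\bar x+y''\in\mathcal K^*$ for a large fixed $M$. Since $\langle\bar s,y_0\rangle=\langle\bar s,x^\circ\rangle=0$, we obtain
$$\Phi(y)\le\Phi(y'')\le\Phi_0(y_0)+O(\varepsilon^{5/2}).\tag{3}$$

By (2), (3) and the strong convexity of $\Phi_0$, we have $\|y'-y_0\|^2=O(\varepsilon^{5/2})$. Hence $y-y_0(h)=O(\varepsilon^{5/4})$. As $y_0(\cdot)$ is positively homogeneous, both assertions follow. $\square$

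**Remark 7** *A variational formula of this kind for the directional derivative is known for all second order regular sets [6]. The content of Theorem 6 is the exponent, which does not depend on $G$. We do not claim that it is optimal.*

## 4 Semismoothness over Chordal Patterns

### 4.1 Forests and Scaled Diagonal Dominance

For an arbitrary graph $G$, let $\mathcal D(G)\subseteq\mathbb S_+(G)$ be the cone of sums of positive semidefinite matrices supported on single vertices or edges. Its dual is given by $x_{vv}\ge0$ for all vertices $v$ and $x_{vw}^2\le x_{vv}x_{ww}$ for all edges $vw$.

If $G$ is a forest, then $\mathcal D(G)=\mathbb S_+(G)$ by Theorem 1. If $G$ is complete, $\mathcal D(G)$ is the cone of scaled diagonally dominant matrices [2, 5].

**Theorem 8** *For every graph $G$, the projection over $\mathcal D(G)$ is $\frac13$-order semismooth everywhere. If two edges of $G$ share a vertex, then $\gamma(\mathcal D(G))=1/3$.*

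**Proof.** The projection splits over the components of $G$, so we may assume that $G$ is connected. Let $\mathcal K=\mathcal D(G)$. By (F2), it suffices to consider points $z$ of differentiability that are not on the boundary of $\mathcal K$ and have $z_{vw}\ne0$ on all edges. Put $\varepsilon:=\|z-\bar z\|$ and $\sigma:=\varepsilon^{1/3}$.

*Step 1: complementarity.* Changing the sign of one off-diagonal entry is an isometry preserving $\mathcal K$. It follows from $\langle s,x\rangle=0$ that $s_{vw}x_{vw}\le0$ on each edge. After sign changes, which replace $\bar z$ by one of finitely many points, we may assume that
$$\mu_{vw}:=-s_{v w}\ge0,\qquad x_{vw}\ge0$$
on all edges. For small $\varepsilon$, the same holds for $\bar\mu_{vw}:=-\bar s_{vw}$ and $\bar x_{vw}$.

Let $g_v:=\sqrt{x_{vv}}$ and $\bar g_v:=\sqrt{\bar x_{vv}}$. Call an edge *active* if $x_{vw}=g_vg_w$. All terms in
$$0=\langle s,x\rangle=g^Tsg+2\sum_{vw}\mu_{vw}(g_vg_w-x_{vw})$$
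are nonnegative. So $sg=0$, and every edge with $\mu_{vw}>0$ is active. Likewise $\bar s\bar g=0$.

An edge with $g_v=0<g_w$ would have $z_{vw}=0$. Hence $g=0$ or $g>0$. If $g=0$, then $z$ is interior to $\mathcal K$, we have $\bar x=0$ for small $\varepsilon$, and the left side of (1) vanishes. So let $g>0$, and define
$$q_{vw}:=\mu_{vw}g_w/g_v,\qquad\kappa_{vw}:=\mu_{vw}g_vg_w .$$
Then
$$s_{vv}=\sum_wq_{vw},\qquad q_{vw}q_{wv}=\mu_{vw}^2,\qquad\kappa_{vw}=q_{vw}g_v^2,\qquad q_{vw}\kappa_{vw}=\mu_{vw}^2g_w^2.\tag{4}$$

*Step 2: curves.* Take a number $\lambda_v$ for each vertex, and two numbers $\ell_{vw},\ell_{wv}$ for each edge with $\mu_{vw}>0$. On the diagonal and on active edges, put $x_{vw}(\theta):=g_vg_w\exp(\theta(\lambda_v+\lambda_w))$. On the other edges, put $x_{vw}(\theta):=x_{vw}+\theta(x_{vw}-\bar x_{vw})$. With $e_v$ denoting the unit vectors, let
$$s(\theta):=\sum_{vw}y_{vw}y_{vw}^T,\qquad y_{vw}:=\sqrt{q_{vw}}\exp(\theta\ell_{vw})\,e_v-\sqrt{q_{wv}}\exp(\theta\ell_{wv})\,e_w,$$
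where the sum runs over the edges with $\mu_{vw}>0$.

These curves satisfy the assumptions of Lemma 3 with
$$\Gamma=\sum_{vw}\kappa_{vw}m_{vw}^2,\qquad m_{vw}:=\lambda_v+\ell_{vw}-\lambda_w-\ell_{wv}.$$
Edges with $\mu_{vw}=0$ have $\bar\mu_{vw}=0$ for small $\varepsilon$. It therefore suffices to achieve the following.

(a) $(\lambda_v+\lambda_w)g_vg_w=x_{vw}-\bar x_{vw}+O(\sigma\varepsilon)$, for $v=w$ and for active edges.

(b) $(\ell_{vw}+\ell_{wv})\mu_{vw}=\mu_{vw}-\bar\mu_{vw}+O(\sigma\varepsilon)$.

(c) $2\sum_wq_{vw}\ell_{vw}=s_{vv}-\bar s_{vv}+O(\sigma\varepsilon)$.

(d) $\kappa_{vw}m_{vw}^2=O(\sigma^2\varepsilon^2)$.

*Step 3: blocks.* Call an edge *internal* if $\bar\mu_{vw}>0$, and *external* if $\mu_{vw}>0=\bar\mu_{vw}$. External edges have $\mu_{vw}\le\varepsilon$. The components of the graph of internal edges, including single vertices, will be called *blocks*. Since $q_{vw}\le s_{vv}=O(1)$, the numbers $g_v$ within a block are comparable, and $q_{vw}\asymp1$ on internal edges.

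Let $p_v$ be the sum of $q_{vw}$ over the external edges at $v$. For a block $B$, we have
$$s_Bg_B=(p_vg_v)_{v\in B}.\tag{5}$$
We say that $B$ and its vertices have

- *type I* if $\bar g_B\neq0$, in which case $\bar s_B$ is singular;
- *type II* if $\bar g_B=0$ and $\bar s_B$ is singular;
- *type III* if $\bar s_B$ is positive definite.

Suppose that $B$ has type I or II. By the Perron–Frobenius theorem, $\ker\bar s_B$ is spanned by a positive vector. Multiplying (5) by this vector gives $p_v=O(\varepsilon)$. Then $\bar s_Bg_B=O(\varepsilon\|g_B\|)$, so
$$g_v=\hat g_v(1+O(\varepsilon)),\qquad v\in B,$$
for a positive vector $\hat g\in\ker\bar s_B$. In type I we take $\hat g=\bar g_B$. In type II we have $g_v=O(\sqrt\varepsilon)$.

Suppose that $B$ has type III. Multiplying (5) by $g_B$ shows that some external edge $v_0w_0$, with $v_0\in B$, has $q_{v_0w_0}\asymp1$. Hence $g_B=O(\varepsilon)$.

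*Step 4: choice of $\lambda$.* Define
$$\Lambda_B:=\begin{cases}0&\text{if $B$ has type I},\\ 1&\text{if $B$ has type III, or has type II and an active edge to a type I vertex},\\ 1/2&\text{otherwise.}\end{cases}$$
If $\Lambda_B=1$, then $g_B=O(\varepsilon)$; in type II this follows from $g_vg_w=x_{vw}\le\varepsilon$ on the active edge. For $v\in B$, put $\lambda_v:=\Lambda_B+\log(g_v/\hat g_v)$ in types I and II, and $\lambda_v:=1$ in type III.

We check (a). If $v$ and $w$ both have type I, then $\bar x_{vw}=\bar g_v\bar g_w$ for small $\varepsilon$, and the error is $O(\varepsilon^2)$. Otherwise $\bar x_{vw}=0$ and $g_vg_w\le\varepsilon$. If the two values of $\Lambda$ add up to one, the error is again $O(\varepsilon^2)$. In the remaining cases, neither vertex has type I and one has $\Lambda=1$, so $g_vg_w=O(\varepsilon^{3/2})$.

*Step 5: internal edges of types I and II.* Put $\bar q_{vw}:=\bar\mu_{vw}\hat g_w/\hat g_v$ and
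$$\ell_{vw}:=\tfrac12\log(q_{vw}/\bar q_{vw})=O(\varepsilon).$$
Then $m_{vw}=0$, and (b) holds with error $O(\varepsilon^2)$. Since $\sum_w\bar q_{vw}=\bar s_{vv}$, these edges contribute $s_{vv}-p_v-\bar s_{vv}+O(\varepsilon^2)$ to the left side of (c).

*Step 6: external edges.* We choose bounded numbers with $\ell_{vw}+\ell_{wv}=1$, so that (b) is exact. We also require (d), and at each end of the edge
$$\begin{aligned}q_{vw}(2\ell_{vw}-1)&=O(\sigma\varepsilon)&&\text{if $v$ has type I or II},\\ q_{vw}\ell_{vw}&=O(\sigma)&&\text{if $v$ has type III}.\end{aligned}\tag{6}$$
Note that $\sigma^2\varepsilon^2=\varepsilon^3/\sigma$. All the estimates below follow from (4) and Step 3.

Case 1): neither end has type III. Take $\ell_{vw}=\ell_{wv}=\frac12$. If the values of $\Lambda$ agree, then $m_{vw}=O(\varepsilon)$ and $\kappa_{vw}=O(\varepsilon)$. If they differ, one end, say $v$, has $\Lambda=1$, and $\kappa_{vw}=q_{vw}g_v^2=O(\varepsilon^3)$.

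Case 2): both ends have type III. Take $\ell_{vw}=0$, where $q_{vw}\ge q_{wv}$. Then $q_{wv}\le\varepsilon$ and $\kappa_{vw}=O(\varepsilon^3)$.

Case 3): $v$ has type III and $w$ has type I. Take $\ell_{vw}=0$. Then $q_{wv}=O(\varepsilon^2)$, $\kappa_{vw}=O(\varepsilon^2)$ and $m_{vw}=O(\varepsilon)$.

Case 4): $v$ has type III and $w$ has type II. There are three possibilities.

- If $q_{vw}\ge\sigma$, take $\ell_{vw}=0$. Then $q_{wv}\le\varepsilon^2/\sigma$ and $\kappa_{vw}=\mu_{vw}^2g_w^2/q_{vw}=O(\varepsilon^3/\sigma)$.
- If $q_{vw}<\sigma$ and $q_{wv}\ge\sigma\varepsilon$, take $\ell_{vw}=\frac12$. Then $\kappa_{vw}=\mu_{vw}^2g_v^2/q_{wv}=O(\varepsilon^3/\sigma)$.
- If $q_{vw}<\sigma$ and $q_{wv}<\sigma\varepsilon$, then (6) holds for every bounded choice. Take the one with $m_{vw}=0$.

By Step 5 and (6), condition (c) now holds at all vertices of types I and II.

*Step 7: blocks of type III.* Choose a spanning tree of internal edges in such a block, rooted at the vertex $v_0$ of Step 3. On the other internal edges, satisfy (b) exactly with $\ell_{vw}=\ell_{wv}=O(\varepsilon)$.

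Now proceed from the leaves to the root. At a vertex $v$ with parent $w$, choose $\ell_{vw}$ to make (c) exact at $v$, and then $\ell_{wv}$ to make (b) exact. At the root, change $\ell_{v_0w_0}$ to make (c) exact.

Each step divides by a number bounded away from zero. By (6), all these values and the final change are $O(\sigma)$. The change affects (b) on the edge $v_0w_0$ by $O(\sigma\varepsilon)$. Every edge involved has $\kappa_{vw}=O(\varepsilon^2)$, so (d) holds as well. This establishes (a)–(d), and hence (1) with $\gamma=1/3$.

*Step 8: sharpness.* Let $12$ and $23$ be edges, and take $\bar s=e_2e_2^T$ and $\bar x=e_1e_1^T$. For small $\varepsilon$, put $b:=\varepsilon^{2/3}\exp\theta$. On the vertices $1,2,3$, define
$$s=\begin{pmatrix}\varepsilon^2(1-b)&-\varepsilon(1-b)&0\\-\varepsilon(1-b)&1&-\varepsilon\\0&-\varepsilon&\varepsilon^2/b\end{pmatrix},\qquad x=\begin{pmatrix}1&\varepsilon&0\\\varepsilon&\varepsilon^2&\varepsilon b\\0&\varepsilon b&b^2\end{pmatrix},$$
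and set all other entries to zero. The matrix $s$ is a sum of two positive semidefinite matrices of rank one supported on the two edges. Also $x\in\mathcal K^*$ and $\langle s,x\rangle=0$.

At $\theta=0$, we have
$$z-\bar z=O(\varepsilon),\qquad\dot s-\dot x=O(\varepsilon^{4/3}),\qquad\langle\dot x,\bar s\rangle-\langle\dot s,\bar x\rangle=\varepsilon^{8/3}.$$
Lemma 4(i) forces $\gamma\le1/3$. $\square$

**Remark 9** *The positive semidefinite tridiagonal matrices thus have order exactly $1/3$ for every $n\ge3$. For $n\ge4$ their pattern lies outside the homogeneous chordal class studied in [10]. If no two edges of $G$ meet, then $\mathcal D(G)$ is a symmetric cone and has order one [14].*

### 4.2 Patterns with Triangles

For $k\ge1$, we define a graph $G_k$. Its *inner* vertices are $a_1,\dots,a_{k+1}$ and $b_i,c_i,d_i$ for $1\le i\le k$. They are joined by the edges of the triangles
$$\{a_i,b_i,c_i\},\qquad\{b_i,c_i,d_i\},\qquad\{b_i,d_i,a_{i+1}\}.$$
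For each of the sets
$$\{a_1\},\qquad\{c_i\},\qquad\{b_i,a_{i+1}\},\qquad\{d_i,a_{i+1}\},$$
add one *outer* vertex adjacent exactly to that set.

The graph has $7k+2$ vertices. List the outer vertices first, followed by $a_1,c_1,b_1,d_1,a_2,c_2,\dots,a_{k+1}$. The later neighbors of each vertex form a clique of size at most two. So $G_k$ is chordal and its largest cliques are triangles.

**Theorem 10** *There is a point $\bar z\in\mathbb S(G_k)$, with $\bar s+\bar x$ positive definite, at which the projection over $\mathbb S_+(G_k)$ is not $\gamma$-order semismooth for any $\gamma>2^{-k}$.*

**Proof.** We construct matrices $s=YY^T$ whose factor $Y$ moves by an amount $t$, while $s$ moves only by $t^{2^k}$.

*Step 1: the pairs.* Let
$$F(\xi):=\frac1{2-\xi}+\frac1{2-1/\xi}=2+\frac{3(\xi-1)^2}{(2-\xi)(2\xi-1)}.$$
For small $t>0$, put
$$\xi_1:=1+t,\qquad\xi_{i+1}:=\frac1{3-F(\xi_i)}\quad(i<k),\qquad\varepsilon:=F(\xi_k)-2.$$
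Then $\xi_i-1\asymp F'(\xi_i)\asymp t^{2^{i-1}}$ and $\varepsilon\asymp t^{2^k}$. Define the following vectors on the inner vertices.

| Vector | Support | Entries |
|---|---|---|
| $A_i$ | $a_i,\ b_i,\ c_i$ | $\xi_i^{-1/2},\ \xi_i^{1/2},\ \xi_i^{1/2}$ |
| $C_i$ | $b_i,\ c_i,\ d_i$ | $\xi_i^{1/2},\ -\xi_i^{1/2},\ \xi_i^{-1/2}$ |
| $y_o$ | $a_1$ | $(3-1/\xi_1)^{1/2}$ |
| $y_o$ | $c_i$ | $(3-2\xi_i)^{1/2}$ |
| $y_o$ | $b_i,\ a_{i+1}$ | $(4-2\xi_i)^{1/2},\ (2-\xi_i)^{-1/2}$ |
| $y_o$ | $d_i,\ a_{i+1}$ | $(2-1/\xi_i)^{1/2},\ (2-1/\xi_i)^{-1/2}$ |

Here $o$ is the outer vertex attached to the indicated support. A vector $u$ is orthogonal to all the $A_i$ and $C_i$ exactly when
$$u_{c_i}=u_{b_i}+u_{d_i}/\xi_i,\qquad u_{a_i}=-2\xi_iu_{b_i}-u_{d_i}\qquad(1\le i\le k).\tag{7}$$

Let $\hat u$ be the inner vector satisfying (7) with $\hat u_{b_i}=\hat u_{d_i}=\hat u_{a_{k+1}}=1$. At $t=0$ we have $\hat u_{c_i}=2$ and $\hat u_{a_i}=-3$ for $i\le k$, so every $y_o^T\hat u$ is nonzero. Hence $\delta_o:=-\varepsilon\,y_o^T\hat u$ satisfies $|\delta_o|\asymp\varepsilon$.

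Let $Y$ have the columns $A_i$, $C_i$ and $y_o+\delta_oe_o$, and put
$$s:=YY^T,\qquad \tilde u:=\varepsilon\hat u+\sum_oe_o,\qquad x:=\pi_{G_k}(\tilde u\tilde u^T).$$
Each column is supported on a clique, and $Y^T\tilde u=0$. So $(s,x)$ is a complementary pair. Let $(\bar s,\bar x)$ be its limit as $t\to0$.

The inner entries of $s$ are as follows.

- On the edges $a_ib_i$, $a_ic_i$, $b_ic_i$, $b_id_i$, $c_id_i$, $b_ia_{i+1}$, $d_ia_{i+1}$, they are $1,1,0,1,-1,\sqrt2,1$.
- On the diagonal at $a_i,b_i,c_i,d_i$, for $i\le k$, they are $3,4,3,2$.
- On the diagonal at $a_{k+1}$, the entry is $2+\varepsilon$.

Thus the only nonzero inner entry of $s-\bar s$ is the last one, which equals $\varepsilon$. The outer rows of $s$ are $O(\varepsilon)$. Since no two outer vertices are adjacent, $\bar x=\sum_oe_oe_o^T$ and $x-\bar x=O(\varepsilon)$. Therefore $z-\bar z=O(\varepsilon)$.

An inner vector orthogonal to all the vectors in the table vanishes at $a_1$ and at every $c_i$. It then vanishes successively at $b_1,d_1,a_2,b_2,\dots$. So the inner block of $\bar s$ is positive definite, and so is $\bar s+\bar x$.

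*Step 2: the space $L(s)$.* We claim that every $W\in L(s)$ has the form
$$W=\dot YY^T+Y\dot Y^T,\tag{8}$$
where the matrix $\dot Y$ vanishes wherever $Y$ does. If $Y^Tu=0$, then $\pi_{G_k}(uu^T)\in\mathcal K^*\cap s^\perp$, so $u^TWu=0$.

Call $o$, $a_i$ and $c_i$ the *pivots* of the columns $y_o+\delta_oe_o$, $A_i$ and $C_i$. The support of each column consists of its pivot and the later neighbors of that pivot. Taking the pivots in order, we can choose the columns of $\dot Y$ so that
$$W':=W-\dot YY^T-Y\dot Y^T$$
vanishes at $(v,w)$ whenever $v$ is a pivot and $w$ is equal to or later than $v$. Then $u^TW'u$ is a linear combination of
$$u_{b_i}^2,\quad u_{b_i}u_{d_i},\quad u_{d_i}^2,\quad u_{b_i}u_{a_{i+1}},\quad u_{d_i}u_{a_{i+1}}\quad(1\le i\le k),\qquad u_{a_{k+1}}^2.$$
On $\ker Y^T$, the coordinates $u_{b_i}$, $u_{d_i}$ and $u_{a_{k+1}}$ are free. By (7), the listed quadratic forms are linearly independent there. Since $u^TW'u$ vanishes on this kernel, $W'=0$.

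*Step 3: the distance to $L(s)$.* Let $W$ be as in (8), and put $\eta:=\|W-(s-\bar s)\|$. Fix $i$. Let $\alpha_a,\alpha_b,\alpha_c$ be the ratios of the entries of $\dot Y$ to those of $Y$ in the column $A_i$. Define $\beta_b,\beta_c,\beta_d$ likewise for $C_i$.

The entries of $W$ on the five edges among $a_i,b_i,c_i,d_i$ show that
$$\alpha_a+\alpha_b,\quad\alpha_a+\alpha_c,\quad\beta_b+\beta_d,\quad\beta_c+\beta_d,\quad\alpha_b+\alpha_c-\beta_b-\beta_c$$
are all $O(\eta)$. Put $\zeta_i:=2\xi_i\alpha_b$. Then the entries in these two columns satisfy
$$\dot Y=\zeta_i\,\partial Y/\partial\xi_i+O(\eta),\tag{9}$$
where the derivative is that of the formulas in the table.

The diagonal entry of $W$ at $b_i$, and then its entry on $b_ia_{i+1}$, give (9) for both entries of the vector $y_o$ supported on $\{b_i,a_{i+1}\}$. The same argument applies with $d_i$ in place of $b_i$. The diagonal entries of $W$ at $a_2,\dots,a_{k+1}$ now yield
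$$F'(\xi_i)\zeta_i-\zeta_{i+1}/\xi_{i+1}^2=O(\eta)\quad(i<k),\qquad F'(\xi_k)\zeta_k=\varepsilon+O(\eta).$$
Since $\prod_iF'(\xi_i)\asymp t^{2^k-1}\asymp\varepsilon/t$, it follows that
$$\varepsilon=O\big(|\zeta_1|\,\varepsilon/t+\eta\big).\tag{10}$$

Finally, let $o$ be the outer vertex attached to $\{b_1,a_2\}$. For $v=b_1$ and $v=a_2$, we have $\bar s_{ov}=0$ and $|s_{ov}|\asymp\varepsilon$. Thus $W_{ov}/s_{ov}=1+O(\eta/\varepsilon)$ in both cases. On the other hand, (8) and (9) give
$$\frac{W_{ob_1}}{s_{ob_1}}-\frac{W_{oa_2}}{s_{oa_2}}=-\frac{\zeta_1}{2-\xi_1}+O(\eta).$$
Hence $\zeta_1=O(\eta/\varepsilon)$, and (10) gives $\varepsilon t=O(\eta)$. We have shown that
$$\varepsilon^{1+2^{-k}}=O\big(\operatorname{dist}(s-\bar s,L(s))\big).$$
Lemma 4(ii) completes the proof. $\square$

We can now state the threshold.

**Theorem 11** *Let $\gamma(n,\omega)$ be the least value of $\gamma(\mathbb S_+(G))$ over chordal graphs with $n$ vertices and cliques of size at most $\omega$. Then*
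$$\gamma(n,2)=1/3\qquad(n\ge3),$$
*and, for an absolute constant $c$,*
$$2^{-c\,\omega^2n}\le\gamma(n,\omega)\le2^{-\lfloor(n-2)/7\rfloor}\qquad(\omega\ge3,\ n\ge9).$$

**Proof.** The first assertion follows from Theorem 8. The upper bound follows from Theorem 10 by adding isolated vertices.

By Theorem 1, $s=\Pi(z)$ if and only if there are $x\in\mathbb S(G)$ and square matrices $A_C,B_C$, indexed by the maximal cliques, such that
$$z=s-x,\qquad\langle s,x\rangle=0,\qquad s=\sum_CA_CA_C^T,\qquad x_C=B_CB_C^T .$$
Here each $A_CA_C^T$ is padded with zeros. These are equations of degree at most two in $O(\omega^2n)$ variables, so Proposition 5 gives the lower bound. $\square$

**Remark 12** *Repeated squaring is a familiar source of bad exponents in semidefinite programming [7, 13]. There it is imposed by linear equations between matrix entries. In Theorem 10 it takes place in the factor $Y$, and the cone imposes only zeros.*

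*The loss is visible in Newton's method. Let $\bar z$ be as in Theorem 10. The strongly convex problem of minimizing $\|s\|^2-\langle\bar z+\bar s,s\rangle$ over $\mathbb S_+(G_k)$ is equivalent to the equation $z+\Pi(z)=\bar z+\bar s$. All its generalized Jacobians $I+V$ have spectrum in $[1,2]$. The error after a Newton step from $z$ is therefore at least half the norm of the left side of (1). So no uniform estimate $\|z^+-\bar z\|=O(\|z-\bar z\|^{1+\gamma})$ holds for the next iterate $z^+$ when $\gamma>2^{-k}$.*

## 5 Cubic Hyperbolic Cones

A hyperbolic cone of degree at most two is linearly isomorphic to the product of a subspace and a symmetric cone. Its projection is strongly semismooth by [14] and the linear invariance proved in [7, Lemma 2.2]. In degree three, no positive lower bound on the order survives.

**Theorem 13** *For every $k\ge1$, there is a cubic hyperbolic polynomial in $O(k^2)$ variables whose hyperbolic cone $\mathcal K$ satisfies $\gamma(\mathcal K)\le2^{-k}$.*

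**Proof.** Let $N:=2^k$ and
$$A:=\{0\}\cup\{2^jN,\ 2^j(N+1):0\le j\le k\}.$$
On the symmetric matrices indexed by $A$, the quadratic form $q(Y):=(\operatorname{tr}Y)^2-\|Y\|^2$ has Lorentzian signature. Its second order cone $\mathcal L:=\{Y:\operatorname{tr}Y\ge\|Y\|\}$ contains the positive definite matrices in its interior.

Let $U$ be the subspace of matrices with $Y_{ab}=Y_{cd}$ whenever $a+b=c+d$. It contains the positive definite matrix $E:=(1/(a+b+1))_{a,b\in A}$. On $\mathbb V:=U\times\mathbb R^A\times\mathbb R$, define
$$p(Y,\xi,t):=t\,q(Y)-2\big(\|\xi\|^2\operatorname{tr}Y-\xi^TY\xi\big).$$
Since $q(\xi\xi^T)=0$, we have $p=t\,q(Y-\xi\xi^T/t)$ for $t\ne0$.

Let $e:=(E,0,1)$. If $\operatorname{Im}\lambda>0$, then $Y+\lambda E-\xi\xi^T/(t+\lambda)$ has a positive definite imaginary part. The form $q$ does not vanish at such a matrix, because $q$ is hyperbolic with respect to every interior point of $\mathcal L$. Hence $p$ is hyperbolic with respect to $e$.

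The set
$$\{(Y,\xi,t)\in\mathbb V:t>0,\ Y-\xi\xi^T/t\in\operatorname{int}\mathcal L\}$$
is open, convex and contains $e$. The polynomial $p$ is positive on it. It vanishes on the boundary, since boundary points with $t=0$ have $\xi=0$. So the closure of this set is $\mathcal K$.

For small $\theta>0$, put $\xi:=(\theta^a)_{a\in A}$ and $s:=(\xi\xi^T,\xi,1)\in\mathcal K$. Let $\bar s$ be the limit of $s$ as $\theta\to0$. Then $\|s-\bar s\|\asymp\theta^N$. Consider the linear map
$$T(Y',\xi',t'):=Y'-\xi'\xi^T-\xi\xi'^T+t'\xi\xi^T .$$
For $t'>0$, its value is
$$(Y'-\xi'\xi'^T/t')+(\xi'-t'\xi)(\xi'-t'\xi)^T/t'.$$
Thus $T(\mathcal K)\subseteq\mathcal L$ and $Ts=0$. Since $\mathcal L^*$ spans the space of symmetric matrices, $L(s)\subseteq\ker T$.

Now let $(Y',\xi',t')\in L(s)$ have distance $\eta$ from $s-\bar s$. As it lies in $\ker T$, there are numbers $\tau$ and $\delta_a$, with $\delta_0=0$, such that
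$$Y'_{ab}=\theta^{a+b}(\tau+\delta_a+\delta_b).$$
Because $Y'\in U$, we have $\delta_{a+b}=\delta_a+\delta_b$ whenever $a$, $b$ and $a+b$ all lie in $A$. Repeated doubling and the identity $N(N+1)=N^2+N$ give
$$N\delta_{N+1}=(N+1)\delta_N .\tag{11}$$

The entries $Y'_{00}$, $Y'_{0,N}$ and $Y'_{0,N+1}$ give
$$\tau=O(\eta),\qquad\delta_N=1+O(\eta\theta^{-N}),\qquad\delta_{N+1}=1+O(\eta\theta^{-N-1}).$$
Substituting in (11) yields $\theta^{N+1}=O(\eta)$. By Lemma 4(ii) with $x=\bar x=0$, any order of semismoothness at $\bar s$ satisfies $N(1+\gamma)\le N+1$. $\square$

## 6 Conclusions

Over chordal sparse semidefinite cones, the first-order expansion of the metric projection has an exponent that does not depend on the pattern. The order of semismoothness behaves differently. It is at least $1/3$ for all forests, and exponentially small in the worst case as soon as triangles are allowed. For general hyperbolic cones, it admits no positive lower bound in terms of the degree from degree three on. The following questions are not settled here.

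**Question 1.** What is the order for the cone of all positive semidefinite band matrices of a fixed half-bandwidth $b\ge2$? Theorem 8 covers $b=1$, and the graphs $G_k$ are not full band patterns.

**Question 2.** Is the exponent $5/4$ in Theorem 6 optimal for some chordal pattern?

**Question 3.** Remark 12 concerns single Newton steps. Can an entire Newton sequence over $\mathbb S_+(G_k)$ converge with an order exponentially close to one?

**Question 4.** Theorem 13 gives cubic cones of dimension $m$ whose order is at most $2^{-\Omega(\sqrt m)}$. What is the true dependence on $m$?
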